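# A Short Proof of the Stability Criterion for the Recurrent Random Neural Network

Claude

*Autonomous unpublished manuscript*

Whether a recurrent random neural network has a steady state can be decided from its signal flow equations (Gelenbe 1993). We give a short proof of this criterion for networks without a trap, that is, without a set of neurons that passes all its signals to itself as excitation and receives no exogenous inhibition. The original argument also needs this assumption. The criterion, the product form, and the existence and uniqueness of the excitation levels capped at 1 are obtained without Brouwer's theorem. We use that theorem only to solve the uncapped equations of an unstable network, and show that the general solvability of those equations implies it.

## 1 Introduction

A recurrent network can be trained through its steady state only if that steady state exists. In the random network model (Gelenbe 1989, 1990), the steady state is described by $n$ nonlinear signal flow equations, which the learning algorithm of Gelenbe (1993) solves at every step.

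The main theorem of that paper, given in its appendix, justifies this procedure. It says that the flow equations always have a solution, and that the network has a stationary distribution exactly when all the resulting excitation levels $q_i$ are below 1. The distribution is then unique and of product form. Levels that exceed 1 are reset to 1, and later work takes the equations capped at 1 as the description of the network (see, for instance, Yin and Gelenbe 2016).

Several authors have studied these questions. Gelenbe (1993) and Gelenbe and Schassberger (1992) solve the flow equations by Brouwer's theorem. The product form is established either by substitution in the global balance equations (Gelenbe 1989) or through quasi-reversibility (Kelly 1979; Chao *et al.* 1999). Fourneau (1991) computes the levels by iterating upper and lower bounds. For networks without inhibition, the capped equations go back to Goodman and Massey (1984), and Popov (2026) solves them by a short contraction argument.

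In this paper we prove the theorem, for networks without a trap, from two observations. First, the capped equations define a map that does not increase a weighted $\ell^1$ distance, because each firing delivers at most one signal. Second, the generator of the network is obtained by substituting shift operators for the unknowns in the flow equations. The product form follows in one line. The same line shows that a capped solution satisfies the balance equations as *inequalities*, which is enough to prove that the criterion is necessary.

The uncapped equations of an unstable network thus play no part in the criterion. Since their solvability is part of the original statement, we prove it in the Appendix, using Brouwer's theorem. We also show there that any proof of that assertion yields a proof of Brouwer's theorem.

## 2 The Random Network Model

The state of a network of $n$ neurons is a vector $k=(k_1,\dots,k_n)$ of nonnegative integer potentials. A positive signal raises the potential of the neuron it reaches by 1. A negative signal lowers it by 1, unless it is already 0. Exogenous positive and negative signals reach neuron $i$ in independent Poisson streams of rates $\Lambda(i)\ge0$ and $\lambda(i)\ge0$.

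While $k_i>0$, neuron $i$ fires at rate $r(i)>0$. On firing it first loses one unit of potential. It then sends neuron $j$ a positive signal with probability $p^+(i,j)$ or a negative signal with probability $p^-(i,j)$. With the remaining probability $d(i)$ the signal leaves the network. The weights $w^\pm(i,j)=r(i)p^\pm(i,j)$ therefore satisfy

$$\sum_j\,[w^+(i,j)+w^-(i,j)]\le r(i) \tag{2.1}$$

We allow self-connections, neurons that are never excited, and the case $d\equiv0$ used in learning.

The state $k(t)$ is a Markov chain with bounded rates, whose generator we denote by $Q$. Measures are written as row vectors. A *stationary distribution* is a probability vector $p$ that satisfies the global balance equations $pQ=0$.

For a vector $q\ge0$ put

$$N_i(q)=\Lambda(i)+\sum_j q_jw^+(j,i),\qquad D_i(q)=r(i)+\lambda(i)+\sum_j q_jw^-(j,i)$$

The *signal flow equations* are

$$q_i=N_i(q)/D_i(q),\qquad i=1,\dots,n \tag{2.2}$$

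In Gelenbe (1993) they are also written in terms of the arrival rates $\lambda^+(i)=N_i(q)$ and $\lambda^-(i)=D_i(q)-r(i)$. The *capped equations* are

$$q_i=\phi_i(q):=\min\{1,\;N_i(q)/D_i(q)\},\qquad i=1,\dots,n \tag{2.3}$$

A *trap* is a nonempty set $A$ of neurons such that $\lambda(j)=0$ and $\sum_{i\in A}p^+(j,i)=1$ for every $j\in A$.

**Theorem (Gelenbe 1993, with the cap and the assumption made explicit).** *Suppose that the network has no trap.*

*(a) Equations 2.3 have exactly one solution in $[0,1]^n$.*

*(b) Let $q$ be that solution, or any nonnegative solution of 2.2. A stationary distribution exists if and only if $q_i<1$ for all $i$. In that case $q$ is the only nonnegative solution of 2.2 and of 2.3, the stationary distribution is unique, and it is*

$$p(k)=\prod_{i=1}^n(1-q_i)\,q_i^{k_i} \tag{2.4}$$

*In particular all its moments are finite.*

*(c) Equations 2.2 have a nonnegative solution, whether or not a stationary distribution exists.*

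**2.1 The Role of the Assumption and of the Cap.** Let $R$ be the substochastic matrix with entries $R(j,i)=w^+(j,i)/[r(j)+\lambda(j)]$. The series $\sum_m R^m$ converges if and only if $R$ is not stochastic on any nonempty set of indices (Kemeny and Snell 1960, Chap. 3). This is exactly the absence of traps.

The proof in Gelenbe (1993) takes the convergence of a series $\sum_m(FP^+)^m$ for granted. Its matrix $FP^+$ equals $R$ when $\lambda^-=\lambda$, and is no larger than $R$ when $\lambda^-\ge\lambda$. Our assumption is therefore the one used there.

The assumption cannot simply be dropped. Take two neurons that excite each other with probability 1, and let $\lambda=0$. If $\Lambda\ne0$, adding the two flow equations shows that 2.2 has no solution. If $\Lambda=0$, there are infinitely many stationary distributions.

The cap matters only in unstable networks. Consider a tandem, as in Popov (2026, Example 1.2), with $\Lambda=(3,0)$, $\lambda=0$, $r=(1,2)$, $p^+(1,2)=1$, and $d(2)=1$. The solution of 2.2 is $(3,3/2)$ and that of 2.3 is $(1,1/2)$. Both detect the instability. However, neuron 2 receives signals at rate at most 1 and fires at rate 2 when excited, so in the long run it is excited at most half of the time. Thus an uncapped level above 1 need not mean that the neuron is permanently excited, contrary to a comment in the appendix of Gelenbe (1993). Our theorem concerns the network as a whole and makes no claim about single neurons of an unstable network.

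## 3 Stability of the Recurrent Random Network Model

We now prove parts (a) and (b). The first proposition is part (a).

**Proposition 1.** *The map $\phi$ has a fixed point in $[0,1]^n$. If there is no trap, it has only one.*

*Proof.* Take $q,q'\in[0,1]^n$ and put $\delta_j=|q_j-q'_j|$. Suppose that $\phi_i(q)\ne\phi_i(q')$, and let $m_i<1$ be the smaller of the two values, say $m_i=\phi_i(q')$. Then

$$\phi_i(q)D_i(q)\le N_i(q),\qquad m_iD_i(q')=N_i(q')$$

Subtracting gives

$$[\phi_i(q)-m_i]\,D_i(q)\le N_i(q)-N_i(q')-m_i[D_i(q)-D_i(q')]$$

and hence

$$[r(i)+\lambda(i)]\,|\phi_i(q)-\phi_i(q')|\le\sum_j\delta_j\,[w^+(j,i)+m_iw^-(j,i)] \tag{3.1}$$

Summing over these $i$ and using 2.1, we get $\|\phi(q)-\phi(q')\|\le\|q-q'\|$ in the norm $\|x\|=\sum_i r(i)|x_i|$. For $0<\theta<1$ the map $\theta\phi$ is therefore a contraction of the cube, and has a fixed point $q^\theta$. Any limit point of $q^\theta$ as $\theta\to1$ is a fixed point of $\phi$.

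Now let $q\ne q'$ be two fixed points, and let $A=\{i:\delta_i>0\}$. Summing 3.1 over $A$ gives

$$\sum_{j\in A}\delta_j\Big\{r(j)+\lambda(j)-\sum_{i\in A}[w^+(j,i)+m_iw^-(j,i)]\Big\}\le0$$

Each expression in braces is nonnegative by 2.1, so each is zero. Since $m_i<1$, this forces $\lambda(j)=0$ and $\sum_{i\in A}w^+(j,i)=r(j)$ for all $j\in A$. Thus $A$ is a trap. □

For $q\ge0$ define the measure $\mu_q(k)=\prod_iq_i^{k_i}$, with $0^0=1$. It need not have finite mass.

**Proposition 2.** *If $q\ge0$ solves 2.2, then $\mu_qQ=0$. If $q$ solves 2.3, then $\mu_qQ\le0$.*

*Proof.* Let $e_j$ be the $j$th unit vector, and define operators on functions of the state by

$$\Delta_jf(k)=f(k+e_j)-f(k),\qquad S_jf(k)=\mathbf 1[k_j>0]\,f(k-e_j)$$

Adding a unit to neuron $j$ changes $f$ by $\Delta_jf$. Removing a unit, if there is one, changes $f$ by $-S_j\Delta_jf$. A firing of neuron $i$ is a removal at $i$ followed by the delivery of a signal in the state $k-e_i$, so the change caused by that delivery carries a factor $S_i$ on the left. Adding up all the transitions,

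$$Q=\sum_j\Big\{\Lambda(j)+\sum_iw^+(i,j)S_i-\Big[r(j)+\lambda(j)+\sum_iw^-(i,j)S_i\Big]S_j\Big\}\Delta_j$$

As matrices, these operators have finitely many nonzero entries in each row and column, so they may be applied to $\mu_q$. We have $(\mu_qS_i)(k)=\mu_q(k+e_i)=q_i\mu_q(k)$. Each $S_i$ may thus be replaced by $q_i$:

$$\mu_qQ=\sum_j\,[N_j(q)-q_jD_j(q)]\;\mu_q\Delta_j \tag{3.2}$$

Under 2.2 every coefficient in 3.2 is zero. Under 2.3 the $j$th coefficient is either zero, or positive with $q_j=1$. In the latter case

$$(\mu_q\Delta_j)(k)=\mathbf 1[k_j>0]\,\mu_q(k-e_j)-\mu_q(k)=-\mathbf 1[k_j=0]\,\mu_q(k)\le0\qquad\square$$

**Proposition 3.** *Suppose that there is no trap. If $p$ is a stationary distribution, and $\mu\ge0$ satisfies $\mu(0)=1$ and $\mu Q\le0$, then $p=p(0)\mu$.*

*Proof.* The empty state $0$ can be reached from every state. Indeed, let $k_i>0$. The neurons reachable from $i$ along excitatory connections, including $i$, do not form a trap. So one of them, $j$, has $\lambda(j)>0$ or $\sum_lp^+(j,l)<1$. A unit of potential can be carried from $i$ to $j$ and lost there, which lowers $\sum_lk_l$.

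Let $M=I+Q/c$, where $c=\sum_j[\Lambda(j)+\lambda(j)+r(j)]$. This matrix is stochastic. Call $\nu\ge0$ *excessive* if $\nu M\le\nu$. An excessive measure that vanishes at $0$ vanishes everywhere, because $\nu(k)M^t(k,0)\le\nu(0)$ for all $t$.

The pointwise minimum $\nu=\min\{p,\,p(0)\mu\}$ of two excessive measures is excessive. It has finite mass, and $M$ preserves mass, so $\nu M=\nu$. Hence $p-\nu$ and $p(0)\mu-\nu$ are excessive. Both vanish at $0$, so both are zero. □

*Proof of part (b).* If all $q_i<1$, then $q$ solves 2.2, so $\mu_qQ=0$. Normalizing $\mu_q$ gives the stationary distribution 2.4, a product of geometric laws.

Conversely, let $p$ be any stationary distribution. Propositions 2 and 3 give $p=p(0)\mu_q$. Thus $\mu_q$ has finite mass, which means that all $q_i<1$, and $p$ is given by 2.4. Finally $q_i=p(e_i)/p(0)$, so all nonnegative solutions of 2.2 and 2.3 coincide. □

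**Remark.** The criterion is unchanged if, as in Gelenbe (1993), one defines $p(k)$ as $\lim_{t\to\infty}\mathrm{Prob}[k(t)=k]$. Since the rates are bounded, a limit that is a probability distribution is stationary.

Conversely, suppose that all $q_i<1$. The states reachable from $0$ form a closed irreducible class $C$, and all other states are transient, so $C$ is the support of $p$. An irreducible chain with bounded rates converges to its stationary distribution when it has one (Norris 1997, Theorem 3.6.2). It remains to see that the chain enters $C$, that is, that the neurons with $q_i=0$ become empty. These neurons have $N_i(q)=0$, so they receive positive signals only from one another and their total potential never increases. While that total is positive, the path used in Proposition 3 lowers it within unit time with a probability bounded away from zero. It therefore reaches $0$ almost surely, and 2.4 is the limit from every initial state.

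**3.1 Comparison with Earlier Proofs.** The argument of Gelenbe (1993) eliminates $\lambda^+$ through a matrix series that depends on $\lambda^-$, applies Brouwer's theorem to the resulting map, and imports the product form from Gelenbe (1989). It does not spell out why a level $q_i\ge1$ excludes stationary distributions of some other form.

The proof above needs no matrix series, no topological fixed-point theorem, no time reversal, and no term-by-term check of the balance equations. The only theorem it quotes is the contraction principle. Inequality 3.1 gives both existence and uniqueness of the levels. Identity 3.2 gives both directions of the criterion, including the critical case $N_i=D_i$.

Several ingredients are borrowed:

1. Shift operators were used for the generator of a Jackson network by Massey (1984).
2. The relation $\mu_qS_i=q_i\mu_q$ is an algebraic form of quasi-reversibility (Kelly 1979; Chao *et al.* 1999).
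3. Approximating a nonexpansive map by contractions is a classical device. The closest precedents for Proposition 1 are Fourneau (1991) and, without inhibition, Popov (2026, Proposition 1.1). We claim no priority for its statement.
4. Proposition 3 is the standard uniqueness of excessive measures for a recurrent chain, and taking a minimum is a standard device of that theory (Kemeny *et al.* 1976).

The step that we have not seen elsewhere is the use of the *capped* solution to build an excessive measure for the original network. It is this step that removes the need to solve 2.2 in the unstable case.

## Appendix: Existence of Uncapped Solutions

When a stationary distribution exists, part (c) follows from parts (a) and (b). In general we use Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point. The next statement is Proposition 1 of Gelenbe (1993). Working directly with $q$ leaves only one constant series to consider.

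**Proposition 4.** *If there is no trap, equations 2.2 have a nonnegative solution.*

*Proof.* With $R$ as in Section 2.1, let $x=\Lambda\sum_mR^m$ and $\bar q_i=x_i/[r(i)+\lambda(i)]$. Since $x=\Lambda+xR$, we have $N_i(\bar q)=x_i$. For $0\le q\le\bar q$ it follows that

$$0\le N_i(q)/D_i(q)\le x_i/[r(i)+\lambda(i)]=\bar q_i$$

Brouwer's theorem applies to this box. □

We have not removed Brouwer's theorem from this step, and the next proposition explains why. It is not used in the proof of the Theorem. Note that a network whose excitatory connections form no cycle has no trap.

**Proposition 5.** *Suppose that 2.2 has a nonnegative solution for every network whose excitatory connections form no cycle. Then it follows, by polynomial approximation and compactness alone, that every continuous map $f:[0,1]^m\to[0,1]^m$ has a fixed point.*

*Proof.* Consider first any system

$$u_i=\frac{a_i+\sum_{j<i}u_j\alpha_{ji}}{1+\sum_ju_j\beta_{ji}},\qquad i=1,\dots,n \tag{A.1}$$

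with nonnegative coefficients, and put $\alpha_{ji}=0$ for $j\ge i$. Choose positive numbers $r(n),\dots,r(1)$, in that order, with $r(j)>\sum_i\alpha_{ji}r(i)$. Set

$$\Lambda(i)=Ka_ir(i),\quad\lambda(i)=0,\quad w^+(j,i)=\alpha_{ji}r(i),\quad w^-(j,i)=\beta_{ji}r(i)/K$$

For large $K$ condition 2.1 holds, and the excitatory connections form no cycle. The substitution $q=Ku$ turns 2.2 into A.1. By hypothesis, then, A.1 has a nonnegative solution.

For $z\ge0$ in $\mathbb R^m$ define $s(z)$ by $s_l=1/(2+z_l)$. Choose a continuous $g:[0,1]^m\to[0,1]^m$ with $g(s(z))=f(z)$ for $z\in[0,1]^m$. This determines $g$ on $[1/3,1/2]^m$, and we extend it by clamping each coordinate to $[1/3,1/2]$.

Fix an integer $L\ge1$. For $h\in\{0,\dots,L\}^m$ let $b_h=\prod_l\binom{L}{h_l}$. With the constant $u_0=1$, consider the following equations in the unknowns $u_h$ $(h\ne0)$ and $z_1,\dots,z_m$:

$$u_h=\frac{u_{h-e_l}}{1+z_l},\qquad z=\frac{\sum_hb_h\,g(h/L)\,u_h}{\sum_hb_hu_h}$$

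Here $l$ is the first index with $h_l>0$. List the $u_h$ by increasing $\sum_lh_l$, and put the $z_l$ last. Since $b_0u_0=1$, the system has the form A.1, so it has a nonnegative solution.

This solution satisfies $u_h=\prod_l(1+z_l)^{-h_l}$. By the binomial theorem, with $s=s(z)$,

$$z=\sum_hg(h/L)\prod_l\binom{L}{h_l}s_l^{h_l}(1-s_l)^{L-h_l}=:B_Lg(s)$$

Thus $z$ is an average of values of $g$, so it lies in $[0,1]^m$, and $|z-f(z)|\le\sup|B_Lg-g|$. The Bernstein polynomials $B_Lg$ of a continuous function on the cube converge to it uniformly (Lorentz 1953). Any limit point of the vectors $z$ as $L\to\infty$ is therefore a fixed point of $f$. □

## References

Chao, X., Miyazawa, M., and Pinedo, M. 1999. *Queueing Networks: Customers, Signals and Product Form Solutions*. Wiley, Chichester.

Fourneau, J.-M. 1991. Computing the steady-state distribution of networks with positive and negative customers. *Proc. 13th IMACS World Congress on Computation and Applied Mathematics*, Dublin.

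Gelenbe, E. 1989. Random neural networks with negative and positive signals and product form solution. *Neural Comp.* 1(4), 502–510.

Gelenbe, E. 1990. Stability of the random neural network model. *Neural Comp.* 2(2), 239–247.

Gelenbe, E. 1993. Learning in the recurrent random neural network. *Neural Comp.* 5, 154–164.

Gelenbe, E., and Schassberger, R. 1992. Stability of product form G-networks. *Probab. Eng. Inform. Sci.* 6(3), 271–276.

Goodman, J. B., and Massey, W. A. 1984. The non-ergodic Jackson network. *J. Appl. Prob.* 21, 860–869.

Kelly, F. P. 1979. *Reversibility and Stochastic Networks*. Wiley, Chichester.

Kemeny, J. G., and Snell, J. L. 1960. *Finite Markov Chains*. Van Nostrand, Princeton, NJ.

Kemeny, J. G., Snell, J. L., and Knapp, A. W. 1976. *Denumerable Markov Chains*, 2nd ed. Springer, New York.

Lorentz, G. G. 1953. *Bernstein Polynomials*. University of Toronto Press, Toronto.

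Massey, W. A. 1984. An operator-analytic approach to the Jackson network. *J. Appl. Prob.* 21, 379–393.

Norris, J. R. 1997. *Markov Chains*. Cambridge University Press, Cambridge.

Popov, S. 2026. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183.

Yin, Y., and Gelenbe, E. 2016. Nonnegative autoencoder with simplified random neural network. arXiv:1609.08151.
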